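# Quantum backpropagation in almost linear time at randomly perturbed parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical network yields all $M$ derivatives of its output for about the price of one evaluation. Abbas et al. asked whether parameterized quantum circuits can do the same, and gave a protocol whose quantum cost is small but whose classical cost is exponential in the number of qubits. Here we show that almost linear scaling in all resources is possible when the parameters are randomly perturbed. Consider any circuit in which each parameter is the angle of one Pauli rotation, with arbitrary fixed gates and an unknown input state. Start from any parameter vector and add independent Gaussian noise of fixed width to its entries. We estimate every gradient component at the perturbed point to a fixed mean-square error, averaged over the noise and the measurements, at $\exp(O((\log\log M)^3))$ times the cost of one run. This factor includes classical processing and does not depend on the number of qubits. The protocol uses two copies of the input at a time, the inverse circuit, and angles in superposition. It rests on a hypercontractive inequality, which implies that a block of consecutive angles shares very little information with the rest of the model. We make no claim for worst-case parameters or for error in the infinity norm.

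## 1 Introduction

Large neural networks can be trained because their gradients are cheap. For a quantum circuit with $M$ parameters and about $M$ gates, the parameter-shift rule instead spends about $M^2$ gates on a gradient. Abbas et al. [1] traced this gap to measurement collapse, which prevents intermediate states from being read and then reused. With gentle measurements they reduced the quantum cost on $n$ qubits to $\tilde O(nM)$, at a classical cost of $M2^{\tilde O(n)}$. They left open whether a general model can be differentiated cheaply in all resources.

Several lines of work bear on this question. Coherent gradient estimation [2, 3] and efficient weak-measurement protocols [4, 5] use about $\sqrt M$ runs or copies, leading to about $M^{3/2}$ gates. Shadow tomography is now known to need only $\mathrm{polylog}(M)$ copies in any dimension [6, 7], and Li [8] achieves this in polynomial time. A gradient is, however, a list of $M$ observables of about $M$ gates each, so polynomial time on this list does not give backpropagation scaling. Cheap gradients have also been obtained by restricting the architecture [9, 10, 11]. Classical surrogates are available for landscapes with a small gradient norm [12] and for small patches of a landscape [13, 14].

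In this work, we keep the circuit arbitrary and make the parameters random, as in smoothed analysis. We obtain the whole gradient, with small mean-square error in each component, at $M^{o(1)}$ times the cost of one run. To our knowledge, no almost linear algorithm was known for arbitrary circuits, even at uniformly random angles.

The argument has three steps. First, the Fourier coefficients of the model form a vector on a chain of $M$ three-dimensional sites. We prove that any $w$ consecutive sites have entropy $O(\log^3 w)$, however large the circuit is. Second, this makes most angles redundant: differentiating in one of them has nearly the same effect as applying a bounded linear map to a few others, which we call *pivots*. Third, a two-copy experiment reveals these maps in all parts of the circuit at once. Each derivative is then passed up a tree of pivots, until all of them are expressed through one function of a few angles.

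Several ingredients are borrowed. Superposed parameters go back to Jordan [15] and Gilyén et al. [2]. Our block tomography adapts matrix product state tomography [16] and tensor-train truncation [17]. The redundancy argument combines the entropy telescoping of correlation rounding [18, 19] with Uhlmann's argument [20]. The tools behind the hypercontractive inequality are credited in Appendix A.

## 2 Smoothed backpropagation scaling

We first say how much randomness is needed.

**Definition 1 (Spread distribution).** A product distribution $\mu=\mu_1\times\dots\times\mu_M$ is *$\lambda$-spread* if, for every $k$, the covariance matrix $\Sigma_k$ of $(\cos\theta_k,\sin\theta_k)$ satisfies $\Sigma_k\succeq\lambda I$, where $\lambda>0$.

Uniform angles have $\lambda=1/2$, the largest possible value. Gaussian noise of standard deviation $\sigma\le1$ about any center has $\lambda=(1-e^{-\sigma^2})^2/2\ge\sigma^4/8$.

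By Carathéodory's theorem, there is a distribution $\nu_k$ on at most five points with the same trigonometric moments as $\mu_k$ up to degree two. We assume that the algorithm knows $\nu_k$ and can sample from $\mu_k$. For shifts of a fixed noise law, one such distribution is computed once and then shifted.

**Definition 2 (Smoothed backpropagation scaling).** An algorithm has *accuracy $\varepsilon$ and overhead $\Lambda$* for $F$ under $\mu$ if, given $\theta\sim\mu$, it returns $\hat g_1,\dots,\hat g_M$ with
$$\mathbb E\,\big(\hat g_k-\partial_kF(\theta)\big)^2\le\varepsilon^2\qquad\text{for every }k,$$
using at most $\Lambda$ times the time and memory of one run of the model. The expectation is over $\theta$ and the algorithm's randomness.

Time counts two-qubit gates and classical arithmetic operations. As in [1], the memory of a run includes its $M$ parameters. The definition in [1] is stricter than ours. It asks for overhead $O(\log M)$ and for small error in the infinity norm, with no average over $\theta$.

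## 3 Variational quantum models

We use the quantum neural networks of [1], with rescaled angles and a possibly mixed input.

**Definition 3 (Model).** Let $\rho$ be an $n$-qubit state, $O$ a Hermitian unitary, $P_1,\dots,P_M$ Pauli operators, and $U_1,\dots,U_M$ arbitrary fixed circuits. The model is
$$F(\theta)=\operatorname{tr}\big[O\,U(\theta)\rho\,U(\theta)^\dagger\big],\qquad U(\theta)=e^{-i\theta_MP_M/2}U_M\cdots e^{-i\theta_1P_1/2}U_1 .$$
An algorithm receives copies of $\rho$. It may apply $U_k$, $U_k^\dagger$, controlled rotations about $P_k$, and controlled $O$. We write $T\ge M$ for the cost of a run, including one copy of $\rho$ and one controlled $O$.

We have $|F|\le1$, and the parameter-shift rule gives $|\partial_kF|\le1$. Fixing some of the angles leaves a model in the remaining ones, which we call *free*.

In its $k$th variable, $F$ belongs to $\mathcal P_k=\operatorname{span}\{1,\cos,\sin\}\subset L^2(\mu_k)$. Let $b_k(\theta_k)\in\mathbb R^3$ list the orthonormal basis consisting of $1$ and the centered vector $(\cos\theta_k,\sin\theta_k)$ multiplied by $\Sigma_k^{-1/2}$. Then
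$$\|b_k'(\theta_k)\|\le B:=\lambda^{-1/2}. \tag{1}$$
In particular, $\partial_k$ has operator norm at most $B$ on $\mathcal P_k$.

For a set $J$ of free angles, put $\mathcal P_J=\bigotimes_{k\in J}\mathcal P_k$. Arrange the coefficients of $F$ in a real matrix $\mathbf F$, with rows indexed by the basis of $\mathcal P_J$ and columns by the basis for the other free angles. The *marginal* of $F$ on $J$ is
$$\varrho_J=\mathbf F\mathbf F^{\mathsf T},\qquad \operatorname{tr}\varrho_J=\mathbb EF^2\le1 .$$
We write $\operatorname{tail}_D(\varrho)$ for the sum of all but the $D$ largest eigenvalues of $\varrho$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathrm{tr}}$. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

## 4 The information in a block of angles

A marginal on $w$ angles acts on a space of dimension $3^w$. For a quantum model, almost all of this space is unused.

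**Theorem 4 (Blocks have low rank).** Let $F$ be a model and let $\mu$ be $\lambda$-spread. Let $J$ consist of at most $w$ consecutive free angles, where $w\ge2$, and let $0<\eta\le1/2$. Then $\operatorname{tail}_D(\varrho_J)\le\eta$ for
$$D=\exp\!\big(O(\lambda^{-4}\log^3(w/\eta))\big).$$

The proof is in Appendices A and B. The bound involves neither $n$ nor $M$, which is essential for the algorithm. Its first consequence is that a few angles can stand in for most of the others.

Given an interval $I$ of more than $w$ free angles, *draw pivots* $J\subset I$ as follows. Choose $m$ uniformly from $\{0,\dots,w-1\}$, and let $J$ consist of a median of $I$ and $m$ other uniformly random elements.

**Proposition 5 (Most angles are redundant).** For every $J$ and $k\in I\setminus J$, there is an operator $Q_k^*$ on $\mathcal P_J$ with $\|Q_k^*\|\le B$, depending on the free angles only through $\theta_{I\setminus J}$, such that the errors $u_k=\|(\partial_kF-Q_k^*F)(\theta)\|_2$ satisfy
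$$\mathbb E_J\sum_{k\in I\setminus J}u_k^2\le |I|\,\frac{B^2H}{w},\qquad H=O(\lambda^{-4}\log^3w).$$

*Proof.* For $J\subseteq I$, fix $\theta_{I\setminus J}$. Let $\Phi_J$ be the resulting coefficient matrix, with rows for $J$ and columns for the angles outside $I$. Set $\sigma_J=\Phi_J^{\mathsf T}\Phi_J$ and $\mathsf S(\sigma)=-\operatorname{tr}\sigma\log\sigma$. Since $\operatorname{tr}\sigma_J\le1$, we have $\mathsf S(\sigma_J)\ge0$.

Let $J'=J\cup\{k\}$. Then $\Phi_J=(b_k(\theta_k)^{\mathsf T}\otimes I)\Phi_{J'}$, so $\mathbb E_{\theta_k}\sigma_J=\sigma_{J'}$. Apply the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ to pairs of eigenvalues of $\sigma_J$ and $\sigma_{J'}$, weighted by the squared overlaps of the eigenvectors. Averaging over $\theta_k$ gives
$$\mathbb E_{\theta_k}\big\|\sqrt{\sigma_J}-\sqrt{\sigma_{J'}}\big\|_{\mathrm F}^2\le\mathsf S(\sigma_{J'})-\mathbb E_{\theta_k}\mathsf S(\sigma_J). \tag{2}$$

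Take polar decompositions $\Phi_J=V_J\sqrt{\sigma_J}$ and define
$$Q_k^*=(b_k'(\theta_k)^{\mathsf T}\otimes I)\,V_{J'}V_J^{\mathsf T}.$$
The coefficient matrix of $\partial_kF-Q_k^*F$ is $(b_k'(\theta_k)^{\mathsf T}\otimes I)V_{J'}(\sqrt{\sigma_{J'}}-\sqrt{\sigma_J})$. By (1) and (2),
$$u_k^2\le B^2\big(\mathbb E\,\mathsf S(\sigma_{J'})-\mathbb E\,\mathsf S(\sigma_J)\big).$$

Average over $k\in I\setminus J$, over $J$ and over $m$. The right side telescopes in $m$. The result is at most $B^2/w$ times the mean entropy for a set $J$ of $w+1$ angles.

Once $\theta_{I\setminus J}$ is fixed, these angles are consecutive among the free ones, and $\sigma_J$ has the same nonzero spectrum as their marginal. Apply Theorem 4 with $\eta=1/w$. Any $N$ eigenvalues of total mass $p$ contribute at most $p\log N+1/e$ to the entropy. Hence the entropy is at most $\log D+w^{-1}(w+1)\log3+1$, which we take as $H$. ∎

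## 5 Reusing two copies across all blocks

To find such operators we need the marginals of $F$ on many blocks. A single experiment serves all of them.

**Proposition 6 (A two-copy experiment).** Let $S$ be the set of free angles, let $R_1,R_2,\ldots\subseteq S$ be disjoint, and let $v_i\in\mathcal P_{R_i}$ be unit vectors. There is an experiment on two copies of $\rho$ that returns numbers $y_i\in\{-1,0,1\}$ with
$$\mathbb E\,y_i=v_i^{\mathsf T}\varrho_{R_i}v_i\qquad\text{for all }i.$$
Its cost is $O(T)$ plus that of preparing the states $|v_i\rangle$ defined below.

*Proof.* Encode a function $f$ as $|f\rangle=\sum_a\sqrt{\nu(a)}f(a)|a\rangle$, using three qubits per angle, where $\nu$ is the product of the relevant $\nu_k$. Since the moments match, this encoding is an isometry on each $\mathcal P_k$.

Prepare the encoding of the constant function $1$ on $S$, and a control qubit in $|+\rangle$. Apply $U(a)$ to both copies. Apply $O$ to the first copy if the control is $0$, and to the second if it is $1$. Then undo $U(a)$ on both copies. For any Hermitian $Y$ on the angle registers, the expectation of $X_{\rm control}\otimes Y$ is
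$$\operatorname{Re}\sum_{a,a'}\sqrt{\nu(a)\nu(a')}\,Y_{a'a}F(a)F(a')=\langle F|Y|F\rangle .$$
Measure $X$ on the control. On each $R_i$, test for $|v_i\rangle$ by undoing its preparation. Let $y_i$ be the control's sign if the test succeeds, and zero otherwise. ∎

### 5.1 An almost linear protocol for backpropagation

Draw pivots in the whole circuit, then in each gap between them, and so on. Every index $k$ becomes a pivot at some node of the resulting tree. At that node, $\partial_k$ is exactly a bounded operator on the pivots.

We replace it by an operator on the pivots of the parent, using a least-squares fit to a measured marginal. Proposition 5 supplies a good fit for most $k$. The fit is a projection onto a convex set, so errors add from level to level without being amplified. The residuals identify the indices that were served badly, and a new tree is built on those indices alone. This gives our main result.

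**Theorem 7 (Smoothed quantum backpropagation).** Let $F$ be any model as in Definition 3 with $M\ge4$, let $\mu$ be $\lambda$-spread, and let $0<\varepsilon\le1/2$. There is an explicit algorithm with accuracy $\varepsilon$ and overhead
$$\Lambda=\exp\!\Big(O\Big(\lambda^{-4}\log^3\frac{\log M}{\varepsilon\lambda}\Big)\Big)$$
in the sense of Definition 2. It uses at most $\Lambda$ copies of $\rho$, at most two at a time, and at most $\Lambda T$ quantum and classical operations. It needs $2n+O(M+\log\Lambda)$ qubits and $\Lambda M$ words of classical memory.

Appendix C contains the algorithm and the proof. For fixed $\varepsilon$ and $\lambda$, the overhead is $\exp(O((\log\log M)^3))$. It remains $M^{o(1)}$ for fixed $\lambda$ and $\varepsilon=\exp(-(\log M)^{1/4})$. The same holds for fixed $\varepsilon$ and Gaussian noise of width $(\log M)^{-1/17}$.

**Remark 8 (What is estimated).** The target is the gradient at the point that was drawn. It is not the gradient of the noise-averaged function. For the model $F=\cos(\theta_1+\dots+\theta_M)$ with uniform angles, the averaged gradient vanishes, while every component at the drawn point has mean square $1/2$.

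**Remark 9 (Simultaneous accuracy).** Run the algorithm with accuracy $\varepsilon\sqrt{\kappa/10}$. By Markov's inequality, with probability at least $0.9$, all but a fraction $\kappa$ of the components are within $\varepsilon$.

**Remark 10 (The obstacles in [1]).** Both the single-copy lower bound and the reduction from shadow tomography in [1] take the gradient at $\theta=0$, where every rotation is switched off. Neither constrains Theorem 7.

## 6 Discussion

Classical backpropagation reuses stored activations. The protocol here never stores or reconstructs an intermediate quantum state. It reuses linear relations among derivatives, which random angles force on the model, and each experiment supplies data on these relations throughout the circuit.

The result has limits. The constants are far too large for practical use, and the overhead exceeds the $O(\log M)$ asked for in [1]. Shared parameters are not covered. During training the center may be chosen adaptively, but each step needs fresh noise, and noise of this size can change the loss substantially. As with any additive guarantee, the estimate is uninformative on a barren plateau.

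Two improvements seem worth pursuing. A polynomial bound on $D$ in Theorem 4 would make the overhead polylogarithmic at fixed $\varepsilon$ and $\lambda$. A guarantee in the infinity norm would require control over rare parameter values, which our entropy argument does not provide.

## Appendix A. Hypercontractivity of random rotations

In this appendix, states have full rank and $O$ is any Hermitian operator. Put
$$\|O\|_\rho^2=\operatorname{tr}(O\sqrt\rho\,O\sqrt\rho).$$
By Cauchy–Schwarz, $|\operatorname{tr}\rho O|\le\|O\|_\rho\le\|O\|$.

### A.1 One rotation

Fix a Pauli operator $P$. Call an operator *even* if it commutes with $P$, and *odd* if it anticommutes with $P$. Split $\rho=\sigma+\tau$ into its even and odd parts. For $\xi$ in the closed unit disk of $\mathbb R^2$, set
$$\rho_\xi=\sigma+\xi_1\tau-i\xi_2P\tau,\qquad h(\xi)=\|O\|_{\rho_\xi}^2 .$$
At $\xi=(\cos\phi,\sin\phi)$ we have $\rho_\xi=e^{-i\phi P/2}\rho\,e^{i\phi P/2}$. By convexity, $\rho_\xi$ is positive definite on the whole disk.

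The first lemma says that $h$ cannot have slope at the center without having curvature there. Identity (3) in its proof is a form of the known sum-of-squares representation of KMS-symmetric Dirichlet forms [21, 22]. We verify it directly.

**Lemma 11.** With $\Delta$ denoting the Laplacian, $|\nabla h(0)|^2\le-6\,h(0)\,\Delta h(0)$.

*Proof.* Fix a unit direction, and let $\tau_1$ be the derivative of $\rho_\xi$ along it. It is odd, and the derivative in the perpendicular direction is $\pm iP\tau_1$. With $S=\sqrt\sigma$, expand
$$\sqrt{\sigma+x\tau_1}=S^{1/2}\big(I+xE-x^2N+O(x^3)\big)S^{1/2}.$$
Squaring shows that the Hermitian operator $E$ is odd and that $SN+NS=ESE$. For $X=S^{1/2}OS^{1/2}$, we have at the origin
$$h=\|X\|_{\mathrm F}^2,\qquad \partial_xh=2\operatorname{tr}(X^2E),\qquad -\partial_x^2h=4\operatorname{tr}(XNX)-2\operatorname{tr}(EXEX).$$

Let $t$ be a real random variable with density $1/\cosh(\pi t)$. Then $\mathbb E\,r^{it}=2\sqrt r/(1+r)$ for $r>0$, and $\mathbb Et^2=1/4$. Define
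$$E_t=S^{1/2+it}ES^{-1/2-it},\qquad \delta_tY=E_tY-YE_t^\dagger .$$
Work in an eigenbasis of $S$, with eigenvalues $s_a$. Comparing entries gives $\mathbb E\,E_t^\dagger E_t=2N$. In $\mathbb E\operatorname{tr}(E_tXE_tX)$, the term $E_{ab}X_{bc}E_{cd}X_{da}$ has weight $2r/(1+r)$, where $r=s_as_c/(s_bs_d)$. In the conjugate expression $\mathbb E\operatorname{tr}(E_t^\dagger XE_t^\dagger X)$ it has weight $2/(1+r)$. These weights sum to $2$, so
$$-\partial_x^2h(0)=\mathbb E\|\delta_tX\|_{\mathrm F}^2. \tag{3}$$

Split $X=X_{\rm e}+X_{\rm o}$ into even and odd parts. The operators $\delta_tX_{\rm e}$ and $\delta_tX_{\rm o}$ have opposite parity and are therefore orthogonal. In the perpendicular direction, $E_t$ becomes $\pm iPE_t$, and $\delta_tX_{\rm o}$ becomes $\pm iP(E_tX_{\rm o}+X_{\rm o}E_t^\dagger)$. Add (3) for the two directions and use the parallelogram law. With $C=-\Delta h(0)$, this gives
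$$\mathbb E\|\delta_tX_{\rm e}\|_{\mathrm F}^2\le C,\qquad 4\,\mathbb E\|E_tX_{\rm o}\|_{\mathrm F}^2\le C. \tag{4}$$

Next, $\mathbb Ee^{ity}=1/\cosh(y/2)$ and its derivative in $y$ yield
$$\mathbb E\big[-it\,e^{(1/2+it)y}+(1-it)\,e^{(-1/2+it)y}\big]=1 .$$
Entry by entry, this says $E=\mathbb E[-itE_t+(1-it)E_t^\dagger]$. Using this identity and its adjoint,
$$EX_{\rm e}+X_{\rm e}E=\mathbb E\big[-it\,\delta_tX_{\rm e}+(1-it)E_t^\dagger X_{\rm e}+(1+it)X_{\rm e}E_t\big].$$
By parity, $\operatorname{tr}(X^2E)=\operatorname{tr}[X_{\rm o}(EX_{\rm e}+X_{\rm e}E)]$. Cauchy–Schwarz and (4) now give
$$|\operatorname{tr}(X^2E)|\le\sqrt C\Big(\tfrac12\|X_{\rm o}\|_{\mathrm F}+\tfrac{\sqrt5}2\|X_{\rm e}\|_{\mathrm F}\Big)\le\sqrt{\tfrac32\,C\,h(0)} .$$
The direction was arbitrary, so the claim follows. ∎

**Lemma 12.** Let $\xi$ be a random point on the unit circle with mean $z$ and covariance at least $\lambda I$. Put $s=\lambda^2/4000$. Then $\mathbb E\,h(\xi)^{1+s}\le h(z)^{1+s}$.

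*Proof.* We may assume $O\ne0$. We use the variational formula for the geometric mean [23],
$$h(\xi)=\frac1\pi\int_0^\infty\min_Z\Big\{u^{-1}\operatorname{tr}\big[(O-Z)^\dagger\rho_\xi(O-Z)\big]+\operatorname{tr}\big[Z\rho_\xi Z^\dagger\big]\Big\}\frac{du}{\sqrt u}.$$
In an eigenbasis of $\rho_\xi$, it reduces to $\sqrt{ab}=\pi^{-1}\int_0^\infty ab\,(a+ub)^{-1}u^{-1/2}du$.

For fixed $u$, shift $Z$ by its minimizer at $\xi=z$. The expression in braces becomes
$$c(\xi)+2\operatorname{Re}\langle G(\xi),Z\rangle+\langle Z,K(\xi)Z\rangle .$$
Here $c,G,K$ are affine in $\xi$, $G(z)=0$, and $K$ is positive definite on the disk. Change coordinates so that $K(0)=I$. Then $K\preceq2I$ on the disk, and $\|\partial K\|\le1$ in every unit direction. The minimum equals $c-\beta_u$, where $\beta_u=\langle G,K^{-1}G\rangle$.

Let $q=\|\partial_1G\|^2+\|\partial_2G\|^2$. The covariance assumption gives $\mathbb E\beta_u\ge\lambda q/2$. Also $\|G(0)\|\le\sqrt q$, and $\|\partial G\|\le\sqrt q$ in every unit direction. At the origin, therefore,
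$$|\partial\beta_u|=\big|2\operatorname{Re}\langle G,\partial G\rangle-\langle G,(\partial K)G\rangle\big|\le3q,\qquad \partial^2\beta_u=2\|\partial G-(\partial K)G\|^2\le8q .$$
These derivatives remain $O(q)$ for $|\xi|\le1/2$, which justifies differentiating under the integral.

Write $\bar h=h(z)$. Integrating over $u$ gives $h=\ell-\beta$, where $\ell$ is affine, $\ell(z)=\bar h$ and $\beta\ge0$. With $d=\mathbb E\beta=\bar h-\mathbb Eh\in[0,\bar h]$, we obtain
$$|\nabla\beta(0)|\le6d/\lambda,\qquad-\Delta h(0)=\Delta\beta(0)\le32d/\lambda .$$

The variational formula shows that $h$ is concave. It is also nonnegative, so $\bar h\ge(1-|z|)h(0)\ge\lambda h(0)$, where we used $1-|z|^2\ge2\lambda$. Lemma 11 then gives $|\nabla h(0)|^2\le192\,\bar hd/\lambda^2$. Hence $|\nabla\ell|\le20\sqrt{\bar hd}/\lambda$.

Since $h\ge0$, we have $|h-\bar h|\le2|\nabla\ell|+\min(\beta,\bar h)$. It follows that
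$$\mathbb E(h-\bar h)^2\le8|\nabla\ell|^2+2\bar hd\le\bar hd/s .$$
Finally, $x^{1+s}\le1+(1+s)(x-1)+s(x-1)^2$ for $x\ge0$. With $x=h/\bar h$, the expectation of the right side is at most $1-(1+s)d/\bar h+d/\bar h\le1$. ∎

### A.2 Many rotations

Let $\rho(x)$ be the state after the first $m$ rotations of a model, where $x$ lists their angles. Put $\bar\rho=\mathbb E\rho(x)$.

**Proposition 13 (Hypercontractivity).** For every Hermitian $O$,
$$\big\|\operatorname{tr}[O\rho(x)]\big\|_{2+2s}\le\|O\|_{\bar\rho}.$$

*Proof.* Let $\bar\rho_j$ be the mean state after $j$ rotations. Let $O_j$ be $O$ evolved backwards to that time, so that it depends only on $x_{j+1},\dots,x_m$. Apply Lemma 12 to $O_j$ and the state $U_j\bar\rho_{j-1}U_j^\dagger$. By unitary invariance,
$$\mathbb E_{x_j}\|O_{j-1}\|_{\bar\rho_{j-1}}^{2+2s}\le\|O_j\|_{\bar\rho_j}^{2+2s}.$$
Chain these inequalities and use $|\operatorname{tr}\rho O_0|\le\|O_0\|_\rho$. ∎

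**Corollary 14.** Suppose each $\mu_k$ has at most five atoms, and let $0<\alpha<1$. For integers $t\ge0$, put $p_t=2(1+s)^t$. There is a linear space $\mathcal E$ of functions of $x$ with the following properties.

1. If $\|O\|\le1$, then $\operatorname{tr}[O\rho(x)]$ is within $L^2$ distance $\alpha$ of $\mathcal E$.
2. If $g$ is a vector with entries in $\mathcal E$, then $(\mathbb E\|g\|^{p_t})^{1/p_t}\le\alpha^{-2t}(\mathbb E\|g\|^2)^{1/2}$ for all $t$.
3. If $p_t\ge m$, then $\dim\mathcal E\le25\,\alpha^{-4t}$.

*Proof.* For Hermitian $X$, define $(\mathcal BX)(x)=\operatorname{tr}[\bar\rho^{-1/4}X\bar\rho^{-1/4}\rho(x)]$. By Proposition 13, $\mathcal B$ is a contraction from the Frobenius norm to $L^{2+2s}$, and hence to $L^2$. Thus $\mathcal K=\mathcal B\mathcal B^*$ is a contraction from $L^2$ to $L^{2+2s}$.

The kernel of $\mathcal K$ is $\operatorname{tr}[\bar\rho^{-1/2}\rho(x)\bar\rho^{-1/2}\rho(x')]$, the transition density of the pretty good measurement [24]. It is nonnegative and averages to one, so $\mathcal K$ also contracts $L^\infty$. By Riesz–Thorin interpolation, it contracts $L^p$ to $L^{(1+s)p}$ for all $p\ge2$. Hence $\mathcal K^t$ contracts $L^2$ to $L^{p_t}$.

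Let $\mathcal E$ be spanned by the eigenfunctions of $\mathcal K$ with eigenvalue at least $\alpha^2$. The function in part 1 equals $\mathcal BX$ with $\|X\|_{\mathrm F}\le1$, which proves that part. For part 2, write $g=\mathcal K^tg_0$ with $\mathbb E\|g_0\|^2\le\alpha^{-4t}\mathbb E\|g\|^2$, and use the pointwise bound $\|g\|\le\mathcal K^t\|g_0\|$.

For part 3, take an orthonormal basis $g_i$ of $\mathcal E$ and put $k(x)=\sum_ig_i(x)^2$. For each $x$, some unit element of $\mathcal E$ has value $\sqrt{k(x)}$ there. With $p=p_t$, part 2 gives $\mu(x)k(x)^{p/2}\le\alpha^{-2tp}$. Sum over the at most $5^m$ points. Since $\mathbb Ek=\dim\mathcal E$, Jensen's inequality gives $(\dim\mathcal E)^{p/2}\le5^m\alpha^{-2tp}$. ∎

## Appendix B. Proof of Theorem 4

A *train of width $D$* on $m$ sites is a matrix $V_m$ built as
$$V_0=1,\qquad V_j=(V_{j-1}\otimes I_3)\,C_j ,$$
where each *core* $C_j$ has at most $D$ columns. We need the usual truncation bound [16, 17], with estimation errors included.

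**Lemma 15 (Truncation).** Let $\varrho\succeq0$ act on $m$ sites. Suppose its marginal $\varrho_j$ on the first $j$ sites has $\operatorname{tail}_D(\varrho_j)\le\eta$ for every $j$. Let $\hat\Gamma_j$ be a symmetric estimate of
$$\Gamma_j=(V_{j-1}\otimes I)^{\mathsf T}\varrho_j(V_{j-1}\otimes I).$$
Let $C_j$ consist of its $D$ leading orthonormal eigenvectors, or all of them if there are fewer. Then $V_m$ is an isometry and
$$\operatorname{tr}\big[(I-V_mV_m^{\mathsf T})\varrho\big]\le m\eta+2\sum_j\|\hat\Gamma_j-\Gamma_j\|_{\rm tr}.$$

*Proof.* The left side telescopes to $\sum_j(\operatorname{tr}\Gamma_j-\operatorname{tr}C_j^{\mathsf T}\Gamma_jC_j)$. The $j$th term is at most $\operatorname{tail}_D(\Gamma_j)+2\|\hat\Gamma_j-\Gamma_j\|_{\rm tr}$. By interlacing, $\operatorname{tail}_D(\Gamma_j)\le\eta$. ∎

*Proof of Theorem 4.* The marginal depends only on trigonometric moments up to degree two, so we replace each $\mu_k$ by $\nu_k$. By continuity, we may assume that $\rho$ has full rank. Put $\delta=\eta/4$.

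Let $x$ denote the angles before $J$. Let $f(x)$ be the coefficient matrix of $F$ at fixed $x$, with rows for $J$ and columns for the later angles. Then $\|f(x)\|_{\mathrm F}\le1$ and $\varrho_J=\mathbb E\,ff^{\mathsf T}$.

*Step 1: each $f(x)$ lies near the range of a narrow train.* At fixed $x$, we have a model whose first angles are those of $J$. Apply parts 1 and 3 of Corollary 14 to each initial segment of $J$, with $\alpha^2=\delta^2/w$. Every such marginal of $f(x)f(x)^{\mathsf T}$ has $\operatorname{tail}_\chi\le\delta^2/w$, where $\chi$ is independent of $x$ and
$$\log\chi=O\big(s^{-1}\log^2(w/\delta)\big).$$
Lemma 15 gives an isometric train $V_x$ of width $\chi$ with $\|(I-V_xV_x^{\mathsf T})f(x)\|_{\mathrm F}\le\delta$.

Each column of $V_x$ is a product of at most $w$ contractions, each of size at most $3\chi\times\chi$. Cover these contractions in operator norm to accuracy $\delta/(w\sqrt\chi)$. This gives a set $\mathcal N$ of vectors of norm at most one, independent of $x$, that approximates every such column within $\delta/\sqrt\chi$. The volume bound gives
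$$\log|\mathcal N|\le3w\chi^2\log(3w\sqrt\chi/\delta).$$

*Step 2: the dependence on $x$ has controlled moments.* Apply Corollary 14 to the angles $x$, with $\alpha=\delta$. Project each entry of $f$ onto $\mathcal E$ to obtain $\tilde f$. By part 1, $\mathbb E\|f-\tilde f\|_{\mathrm F}^2\le\delta^2$.

Let $\Pi$ project onto all but the $D$ leading eigenvectors of $\varrho_J$, so that $\|\Pi\varrho_J\Pi\|\le1/D$. For $v\in\mathcal N$,
$$\mathbb E\|v^{\mathsf T}\Pi\tilde f\|^2\le\mathbb E\|v^{\mathsf T}\Pi f\|^2\le1/D .$$
Take the least $t$ with $p_t\ge\log|\mathcal N|$. Then $t=O(s^{-2}\log^2(w/\delta))$, and part 2 gives
$$\mathbb E\max_{v\in\mathcal N}\|v^{\mathsf T}\Pi\tilde f\|\le|\mathcal N|^{1/p_t}\delta^{-2t}D^{-1/2}\le e\,\delta^{-2t}D^{-1/2}.$$
The number of angles in $x$ does not enter this bound.

*Step 3: combine the bounds.* Using the Frobenius inner product,
$$\operatorname{tail}_D(\varrho_J)=\mathbb E\langle\Pi f,f\rangle\le2\delta+\mathbb E\langle\Pi\tilde f,V_xV_x^{\mathsf T}f\rangle\le2\delta+\mathbb E\|V_x^{\mathsf T}\Pi\tilde f\|_{\mathrm F}.$$
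Replace each column of $V_x$ by its approximation in $\mathcal N$. This costs at most $\delta\,\mathbb E\|\tilde f\|_{\mathrm F}\le\delta$, so
$$\operatorname{tail}_D(\varrho_J)\le3\delta+e\sqrt\chi\,\delta^{-2t}D^{-1/2}.$$
The choice $D=\lceil e^2\chi\,\delta^{-4t-2}\rceil$ makes this at most $\eta$. It satisfies $\log D=O(\lambda^{-4}\log^3(w/\eta))$. ∎

## Appendix C. The backpropagation protocol

### C.1 Learning all blocks in parallel

**Lemma 16 (Block tomography).** Let $S$ be the set of free angles, and let $R_1,R_2,\dots$ be disjoint blocks of at most $r\ge2$ angles, each consecutive in $S$. Let $\mathbf F_i$ be the coefficient matrix with rows for $R_i$, padded with zero columns if needed. For $0<\zeta\le1/2$, one can compute trains $\Xi_i$ of width $D=\exp(O(\lambda^{-4}\log^3(r/\zeta)))$ such that
$$\mathbb E\|\mathbf F_i-\Xi_iW_i\|_{\mathrm F}^2\le\zeta^2$$
for some matrices $W_i$, depending on the outcomes, with $W_iW_i^{\mathsf T}=I$. The total cost is $\mathrm{poly}(D)$ copies and $T\,\mathrm{poly}(D)$ operations. If $R_1=S$, one may take $\Xi_1$ to be a single column and $W_1=1$.

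*Proof.* By Theorem 4, choose $D\ge r/\zeta$ so that every initial segment of every block has $\operatorname{tail}_D\le\zeta^2/(4r)$. Run the construction of Lemma 15 in all blocks together.

By polarization, each entry of $\Gamma_j$ is a combination of values $v^{\mathsf T}\varrho_jv$, where $v$ is a known unit train of width at most $D$. Such a state can be prepared with $r\,\mathrm{poly}(D)$ gates and $O(\log D)$ reusable ancillas [25]. Proposition 6 samples one such value in every block at once. Thus $\mathrm{poly}(D)$ experiments achieve $\mathbb E\|\hat\Gamma_j-\Gamma_j\|_{\rm tr}\le\zeta^2/(8r)$ throughout.

For each block, omitting its index, we now have an isometry $V$ with $\mathbb E\|(I-VV^{\mathsf T})\mathbf F\|_{\mathrm F}^2\le\zeta^2/2$. Estimate $G=V^{\mathsf T}\varrho V$ in the same way and project the estimate onto the positive semidefinite cone. With $\mathrm{poly}(D)$ experiments, the result satisfies $\mathbb E\|\hat G-G\|_{\rm tr}\le\zeta^2/2$.

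Output $\Xi=V\hat G^{1/2}$, and write $V^{\mathsf T}\mathbf F=G^{1/2}W$ with $WW^{\mathsf T}=I$. Then
$$\|\mathbf F-\Xi W\|_{\mathrm F}^2=\|(I-VV^{\mathsf T})\mathbf F\|_{\mathrm F}^2+\|G^{1/2}-\hat G^{1/2}\|_{\mathrm F}^2 .$$
The Powers–Størmer inequality [26] bounds the last term by $\|G-\hat G\|_{\rm tr}$.

If $R_1=S$, estimate the vector $V^{\mathsf T}\mathbf F$ directly. Its entries are $\mathbb E[v(\theta')F(\theta')]$, where $v$ ranges over the columns of $V$ and $\theta'\sim\mu_S$. An ordinary run gives an unbiased sample of each entry with second moment one, so $O(D/\zeta^2)$ runs suffice. ∎

### C.2 Passing derivatives up a tree

Put $L=\lfloor\log_2M\rfloor+1$. The parameters $w$ and $\zeta$ are chosen in Section C.3.

> **Algorithm 1: Derivatives on an active set**
>
> **Input:** a point $\theta$ and a set $\mathcal A\subseteq\{1,\dots,M\}$. Angles outside $\mathcal A$ stay fixed at their values in $\theta$.
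>
> **Output:** an estimate $\hat g_k$ and a score $Z_k\in[0,1]$ for each $k\in\mathcal A$.
>
> 1. Build a tree of intervals $I_v$ of $\mathcal A$, with $\mathcal A$ at the root. If $|I_v|\le w$, put $J_v=I_v$. Otherwise draw pivots $J_v$ as in Section 4, and let the children be the nonempty gaps that they leave. Let $R_v$ consist of $J_v$ and the pivots of all children of $v$.
> 2. For each depth $\ell$, let $S_\ell$ contain the pivots of all nodes of depth at most $\ell+1$. Fix the other angles at their values in $\theta$. Apply Lemma 16 to the blocks $R_v$ at depth $\ell$ to obtain trains $\Xi_v$. At the root, use its single-column form.
> 3. Let $\mathrm{ev}_v:\mathcal P_{R_v}\to\mathcal P_{J_v}$ substitute the values in $\theta$ for the children's pivots. For each $k$, start at the node where $k$ is a pivot, with the operator $\partial_k$. Move from a child $c$ to its parent $v$ by setting
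> $$A=\mathrm{ev}_v\,\Xi_v,\qquad A'=\mathrm{ev}_v\,Q_{k,c}\,\Xi_v .$$
> Choose $Q_{k,v}$ to minimize $\|QA-A'\|_{\mathrm F}^2$ over operators $Q$ on $\mathcal P_{J_v}$ with $\|Q\|\le B$, to additive error $\zeta^2$. Record $r_{k,v}=\|Q_{k,v}A-A'\|_{\mathrm F}$.
> 4. At the root $v$, evaluate the function $Q_{k,v}\,\mathrm{ev}_v\,\Xi_v$ at $\theta_{J_v}$. Clip the value to $[-1,1]$ and return it as $\hat g_k$. Return $Z_k=\min(1,\sum_vr_{k,v}^2)$.

The median is always a pivot, so the tree has at most $L$ levels. Also $|R_v|\le3w^2$. At depth $\ell$ we have $R_v=S_\ell\cap I_v$, so the blocks in Step 2 are disjoint and consecutive in $S_\ell$.

**Lemma 17 (Cost).** Algorithm 1 uses $L\,\mathrm{poly}(D)$ copies and $TL\,\mathrm{poly}(D)$ operations, where $D$ is given by Lemma 16 with $r=3w^2$.

*Proof.* We must check that the classical representations do not grow in Step 3. Compressing $Q$ to a map from the range of $A$ to the range of $A'$ increases neither its norm nor the residual. We therefore store $Q_{k,v}$ as $A$, $A'$ and a matrix of size at most $D\times D$.

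The matrix $A$ is a train of width $D$. The sites of $J_c$ are consecutive in $R_v$, and $\mathrm{ev}_v$ evaluates all of them. Applying $Q_{k,c}$ and then evaluating thus contracts the corresponding cores of $\Xi_v$ against one linear functional, leaving a single matrix of size at most $D\times D$. Hence $A'$ also has width $D$. By induction, this functional is itself a train of width at most $D$, so the contraction takes $\mathrm{poly}(D)$ operations.

The Gram matrices of $A$ and $A'$, and their cross inner products, are computed by the same kind of contraction. They reduce the fit to a convex quadratic program over an operator-norm ball in at most $D^2$ variables. The ellipsoid method solves it to the required accuracy in $\mathrm{poly}(D)$ operations. There are at most $ML$ fits. ∎

The scores are small on average, and a small mean score certifies an accurate estimate.

**Lemma 18 (Scores and errors).** Fix $\mathcal A$ and let $\theta\sim\mu$. Then
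$$\frac1{|\mathcal A|}\sum_{k\in\mathcal A}\mathbb EZ_k\le L^3B^2\Big(\frac{8H}w+50\zeta^2\Big), \tag{5}$$
and for every $k\in\mathcal A$,
$$\|\hat g_k-\partial_kF(\theta)\|_2\le2L\big(\sqrt{\mathbb EZ_k}+2B\zeta\big). \tag{6}$$

*Proof.* Fix the tree and an index $k$, and omit $k$ from the notation. For each node $v$ on its path, put
$$Y_v=(Q_vF)(\theta),\qquad a_v=\|Y_v-\partial_kF(\theta)\|_2 .$$
Here $Q_v$ acts on the variables in $J_v$ before $\theta$ is substituted. At the starting node, $a_v=0$.

*Independence.* Consider a step from $c$ to a parent $v$ at depth $\ell$. First condition on the angles outside $S_\ell$ and on the outcomes of Step 2 at depths at least $\ell$. Those experiments do not use the values $\theta_{S_\ell}$, which therefore retain their product distribution. This conditioning determines $Q_c$, $\Xi_v$, and the matrices $\mathbf F$ and $W$ of Lemma 16.

Put $\mathbf N=\mathbf F-\Xi_vW$. Substituting independent angles preserves the mean squared norm. Writing $[\![X]\!]=(\mathbb E\|X\|_{\mathrm F}^2)^{1/2}$, with the expectation over everything except the tree, we obtain
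$$[\![\mathrm{ev}_v\mathbf N]\!]\le\zeta,\qquad[\![\mathrm{ev}_vQ_c\mathbf N]\!]\le B\zeta. \tag{7}$$

Now condition also on $\theta_{R_v\setminus J_v}$. This determines $Q_v$. It also determines the operator $Q^*$ of Proposition 5 for the interval $I_v$, whose error we call $u_v$. The remaining angles of $S_\ell$ still have their product distribution. For any function in $\mathcal P_{S_\ell}$ determined by this conditioning, with coefficient matrix $\mathbf G$, the conditional mean square of its value at $\theta$ is therefore $\|\mathrm{ev}_v\mathbf G\|_{\mathrm F}^2$.

*Proof of (5).* By (7) and the triangle inequality through $\partial_kF$,
$$[\![(A'-Q^*A)W]\!]\le a_c+u_v+2B\zeta .$$
Right multiplication by $W$ preserves Frobenius norms. Since $Q^*$ is feasible in Step 3 and $B\ge1$,
$$\|r_v\|_2\le a_c+u_v+3B\zeta. \tag{8}$$

The set $\{QA:\|Q\|\le B\}$ is convex and contains $Q^*A$. The matrix $Q_vA$ is within $\zeta$ of the projection of $A'$ onto this set. Projection is nonexpansive, so
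$$\|(Q_v-Q^*)A\|_{\mathrm F}\le\|A'-Q^*A\|_{\mathrm F}+\zeta .$$
Using $\mathrm{ev}_v\mathbf F=AW+\mathrm{ev}_v\mathbf N$ and (7), we conclude that
$$a_v\le u_v+[\![(Q_v-Q^*)\,\mathrm{ev}_v\mathbf F]\!]\le a_c+2u_v+5B\zeta. \tag{9}$$

By (8) and (9), every residual on the path has $L^2$ norm at most $2\sum_vu_v+5LB\zeta$. Thus, for the fixed tree,
$$\mathbb EZ_k\le8L^2\sum_vu_v^2+50L^3B^2\zeta^2 .$$
Sum over $k$ and average over the tree. Intervals at the same depth are disjoint. Proposition 5, applied conditionally on the inactive angles, therefore bounds the expected sum of the $u_v^2$ at each depth by $|\mathcal A|B^2H/w$. This proves (5).

*Proof of (6).* Under the second conditioning, the root mean square of $Y_c-Y_v$ is
$$\|\mathrm{ev}_vQ_c\mathbf F-Q_v\,\mathrm{ev}_v\mathbf F\|_{\mathrm F}\le r_v+\|\mathrm{ev}_vQ_c\mathbf N\|_{\mathrm F}+B\|\mathrm{ev}_v\mathbf N\|_{\mathrm F}.$$
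Concavity of $x\mapsto\min(1,x)$ and (7) give, for the fixed tree,
$$\big\|\min(1,|Y_c-Y_v|)\big\|_2\le\sqrt{\mathbb EZ_k}+2B\zeta .$$
There are at most $L-1$ steps on the path. At the root, using $\Xi_v$ in place of $F$ adds an $L^2$ error of at most $B\zeta$. Since $|\partial_kF|\le1$, clipping turns an error $x$ into one of size at most $2\min(1,|x|)$. Summing along the path proves (6) for the fixed tree. Minkowski's inequality then gives it on average over the tree. ∎

### C.3 Proof of Theorem 7

Put $\gamma=(\varepsilon/8L)^2$. Since $H=O(\lambda^{-4}\log^3w)$, we can choose $w$ and $1/\zeta$ polynomial in $L/(\varepsilon\lambda)$ so that the right side of (5) is at most $\gamma/8$. This also ensures $2B\zeta\le\sqrt\gamma$.

> **Algorithm 2: Smoothed quantum backpropagation**
>
> Start with $\mathcal A=\{1,\dots,M\}$. Repeat the following at most $L$ times, stopping if $\mathcal A$ is empty.
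>
> 1. Run Algorithm 1 on $\mathcal A$ at $O(\gamma^{-2}\log(M/\varepsilon))$ fresh points drawn from $\mu$, with a fresh tree each time. Accept $k$ if its average score is at most $\gamma/2$.
> 2. Run Algorithm 1 on $\mathcal A$ at the input point $\theta$. Output $\hat g_k$ for the accepted indices, and remove them from $\mathcal A$.
>
> Output zero for any index that remains.

By Hoeffding's inequality and a union bound, all average scores in all rounds are within $\gamma/4$ of their expectations, except with probability $\varepsilon^2/8$. Condition on any outcomes of Step 1 for which this holds.

By (5) and Markov's inequality, at least half of the active indices have $\mathbb EZ_k\le\gamma/4$. They are all accepted, so no index remains after $L$ rounds. Every accepted index has $\mathbb EZ_k\le\gamma$. The active sets and acceptance decisions are independent of $\theta$, so (6) applies in Step 2. It gives a root-mean-square error of at most $4L\sqrt\gamma=\varepsilon/2$.

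On the exceptional event, the error is at most $2$. For every $k$, therefore,
$$\mathbb E\big(\hat g_k-\partial_kF(\theta)\big)^2\le\frac{\varepsilon^2}4+4\cdot\frac{\varepsilon^2}8\le\varepsilon^2 .$$

Algorithm 1 is called $\mathrm{poly}(L/\varepsilon)$ times, and $\log D=O(\lambda^{-4}\log^3(L/(\varepsilon\lambda)))$. Lemma 17 gives the stated bounds on copies and operations. The stored trains and operators occupy $ML\,\mathrm{poly}(D)$ words. Each experiment holds two copies of the input, three qubits per free angle, and $O(\log D)$ further qubits. ∎
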